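\documentclass{amsart}

\usepackage{amsfonts,amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\dn}{\mathord{\downarrow}}

\begin{document}

\title[Riccati equations with arbitrary $M$-matrices]{Size and structure of the nonnegative solutions of algebraic Riccati equations with arbitrary {\it M\/}-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An algebraic Riccati equation whose coefficients form a regular $M$-matrix $K$ is known to have a minimal nonnegative solution. Here $K$ may be any $M$-matrix. We determine when the minimal solution exists and give matching upper and lower bounds for each of its entries. After $K$ is scaled, the constants depend only on its order and on a lower bound for the moduli of the nonzero off-diagonal entries of its irreducible diagonal blocks. The bounds yield the exact order of growth, as $\epsilon\to0^+$, of every entry of the minimal solution for $K+\epsilon I$. We also describe all other nonnegative solutions. For an $m\times n$ unknown, the set of nonnegative solutions has at most $5^{(m+n)/4}$ connected components, and this bound is attained whenever $m=n$ is even.
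\end{abstract}

\maketitle

\section{Introduction}

This paper is about the entrywise nonnegative solutions $X\in{\mathbb R}^{m\times n}$ of
\begin{equation}\label{NARE}
XCX-XD-AX+B=0,
\end{equation}
under the sole assumption that
\begin{equation}\label{K}
K=\begin{bmatrix} D&-C\\ -B&A\end{bmatrix},\qquad D\in{\mathbb R}^{n\times n},\quad A\in{\mathbb R}^{m\times m},
\end{equation}
is an $M$-matrix.

Inequalities between matrices are entrywise, and $\|\cdot\|$ is the largest modulus of an entry. A $Z$-matrix is a real square matrix with no positive entry off the diagonal. The smallest real part of an eigenvalue of a $Z$-matrix $T$ is itself an eigenvalue, denoted by $\tau(T)$, and $T$ is an $M$-matrix when $\tau(T)\ge0$. Following \cite{guo13}, we call an $M$-matrix $T$ regular if $Tv\ge0$ for some $v>0$. We use the Perron--Frobenius theory \cite{bepl94} freely.

Guo proved that \eqref{NARE} has a minimal nonnegative solution $\Phi$, first for $K$ nonsingular or irreducible \cite{guo01} and then for $K$ regular \cite[Theorem 2]{guo13}, in which case $D-C\Phi$ is a regular $M$-matrix too. Guo and Lu \cite{gulu16,lugu15} continued the study of the regular case and settled a conjecture from \cite{guo13}. For more general quadratic equations, Poloni \cite{polo13} characterized solvability by the existence of a bound preserved by a fixed-point iteration, and gave an algorithm for the zero pattern of the minimal solution. These results do not say how large the entries of $\Phi$ are when $K$ is close to a matrix for which no nonnegative solution exists. Concerning the other solutions, there are at most two positive ones when $K$ is irreducible (see \cite{figu06} and \cite[Theorem 2.13]{bim12}), and \cite[Proposition 14]{guo13} extends this to regular $K$ under an assumption of simple eigenvalues. For reducible $K$, however, there can be many nonnegative solutions that are not positive.

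We strengthen the existence theorem of \cite{guo13} in two directions. First, we replace existence by a two-sided estimate. Theorem \ref{main} attaches to each entry of $X$ an explicit number in $[0,\infty]$, built from the irreducible diagonal blocks of $K$ and the links between them. The solution $\Phi$ exists exactly when these numbers are finite, and they then give its entries up to a constant factor. For $\|K\|\le1$, the factor depends only on $m+n$ and on a lower bound for the moduli of the nonzero off-diagonal entries inside the blocks. In particular, it does not depend on how close the blocks are to being singular. In Section 3 we deduce when $D-C\Phi$ is regular. We also show that each nonzero entry of the minimal solution for $K+\epsilon I$ is asymptotic to $c\,\epsilon^{-d}$, where the integer $2d$ is given by a combinatorial rule. This is a counterpart, for the Riccati equation, of Rothblum's index theorem \cite{roth75}.

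Second, we pass from the minimal solution to all nonnegative solutions. In Section 4 we express them through nonnegative eigenvectors of $A-\Phi C$ and $(D-C\Phi)^T$. We then decide when $\Phi$ is the only one, and bound the number of connected components of the solution set by $5^{(m+n)/4}$. Section 5 contains examples.

\section{Existence and size of the minimal nonnegative solution}

We begin with the facts that we need about the irreducible case. They are contained in Theorems 2, 6 and 10, Proposition 4 and Corollary 7 of \cite{guo13}, together with \cite{guhi07} for the first statement in (ii).

\begin{prop}\label{known}
Let the $M$-matrix $K$ in \eqref{K} be irreducible, and partition vectors conformally with $K$.
\begin{enumerate}
\item[\rm (i)] The equation \eqref{NARE} has a minimal nonnegative solution $\Phi$, and $\Phi v_1\le v_2$ whenever $v>0$ and $Kv\ge0$.
\item[\rm (ii)] $D-C\Phi$ and $A-\Phi C$ are irreducible $M$-matrices. If the eigenvalues of $H={\rm diag}(I_n,-I_m)K$ are listed by nonincreasing real part, the first $n$ are those of $D-C\Phi$ and the last $m$ are those of $-(A-\Phi C)$.
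\item[\rm (iii)] Let $K$ be singular, with $u^TK=0$, $Kv=0$ and $u,v>0$. Then $D-C\Phi$ is singular if and only if $u_1^Tv_1\ge u_2^Tv_2$, and $A-\Phi C$ is singular if and only if $u_1^Tv_1\le u_2^Tv_2$.
\end{enumerate}
\end{prop}

Now let $K=[k_{ij}]$ be any $M$-matrix. With fluid models \cite{roge94} in mind, we call $1,\ldots,n$ the \emph{down} indices and $n+1,\ldots,n+m$ the \emph{up} indices. The rows of $X$ are labelled by the up indices and its columns by the down indices.

The graph of $K$ has an edge $i\to j$ when $i\ne j$ and $k_{ij}\ne0$. Its strongly connected components are the \emph{classes} of $K$. An index or class has \emph{access} to another if a path, possibly of length zero, leads from the first to the second. We write $\alpha\prec\beta$ if the class $\alpha$ has access to the class $\beta\ne\alpha$. Subscripts $\alpha\beta$ denote the submatrix with row labels in $\alpha$ and column labels in $\beta$. The matrix $K_\alpha=K_{\alpha\alpha}$ is an irreducible $M$-matrix (every $1\times1$ matrix counts as irreducible), and we call $\alpha$ singular if $K_\alpha$ is singular.

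A class is \emph{mixed} if it has indices of both kinds. In that case $K_\alpha$ has blocks $A_\alpha,B_\alpha,C_\alpha,D_\alpha$ as in \eqref{K}, its Riccati equation has a minimal nonnegative solution $\Phi_\alpha$, and we put
\[
S_\alpha=A_\alpha-\Phi_\alpha C_\alpha,\qquad R_\alpha=D_\alpha-C_\alpha\Phi_\alpha .
\]
We put $S_\alpha=K_\alpha$ if $\alpha$ has only up indices, and $R_\alpha=K_\alpha$ if it has only down indices. The \emph{rates} of $\alpha$ are
\[
a_\alpha=\tau(S_\alpha),\qquad b_\alpha=\tau(R_\alpha).
\]
The first is defined when $\alpha$ has an up index, and the second when it has a down index. By Proposition \ref{known} (ii), they can be read off from the eigenvalues of ${\rm diag}(I,-I)K_\alpha$ without knowing $\Phi_\alpha$.

\begin{defn}
Let $\alpha$ be a singular class, with $u^TK_\alpha=0$, $K_\alpha v=0$ and $u,v>0$. We call $\alpha$ rising, critical or falling according as
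$\sum_{i\ {\rm up}}u_iv_i-\sum_{i\ {\rm down}}u_iv_i$
is positive, zero or negative.
\end{defn}

By Proposition \ref{known}, the classes with $a_\alpha=0$ are the rising and the critical ones, and those with $b_\alpha=0$ are the falling and the critical ones.

Multiplying $K$ by a positive number does not change the solutions of \eqref{NARE}. For the rest of this section we therefore assume $\|K\|\le1$, so that all rates lie in $[0,1]$. We fix $\delta\in(0,1]$ such that
\begin{equation}\label{delta}
|k_{ij}|\ge\delta\quad\text{for every edge $i\to j$ inside a class.}
\end{equation}
No lower bound is imposed on the entries that link different classes. We write $x\lesssim y$ if $x\le cy$ with $c>0$ depending only on $m+n$ and $\delta$, and $x\asymp y$ if $x\lesssim y\lesssim x$.

\begin{lem}\label{blocks}
{\rm (i)} If $\alpha$ is mixed, then every entry of $\Phi_\alpha$ is $\asymp1$.

{\rm (ii)} Let $\alpha$ have an up index and $\beta$ a down index. If $Y\ge0$ and $E=S_\alpha Y+YR_\beta\ge0$, then $\max\{a_\alpha,b_\beta\}\,y_{ij}\asymp\|E\|$ for every entry $y_{ij}$ of $Y$.
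\end{lem}

\begin{proof}
Let $T$ be an irreducible $M$-matrix of order $k$ whose diagonal entries are at most $2$ and whose nonzero off-diagonal entries have modulus at least $\zeta\in(0,1]$. If $x\ge0$ and $Tx\ge0$, then $2x_i\ge\zeta x_j$ for each edge $i\to j$ of $T$. Hence
\begin{equation}\label{harnack}
x_i\ge(\zeta/2)^kx_j\quad\text{for all }i,j.
\end{equation}

For the upper bound in (i), apply \eqref{harnack} to the positive eigenvector $v$ of $K_\alpha$ and use $\Phi_\alpha v_1\le v_2$. For the lower bound, note that the entries $\phi_{ij}$ of $\Phi_\alpha$ satisfy
\[
(k_{ii}+k_{jj})\phi_{ij}=|k_{ij}|+\sum_{i'\ne i}|k_{ii'}|\phi_{i'j}+\sum_{j'\ne j}\phi_{ij'}|k_{j'j}|+\sum_{j',i'}\phi_{ij'}|k_{j'i'}|\phi_{i'j},
\]
where $i'$ and $j'$ run over the up and the down indices of $\alpha$, respectively. Consider a path of length $l$ from $i$ to $j$. Either $l=1$, or its second vertex is an up index, or its last vertex but one is a down index, or it contains an edge from a down index to an up index. Using the corresponding term on the right, we get $\phi_{ij}\ge(\delta/2)^l$ by induction on $l$. This proves (i), since we can take $l<m+n$.

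For (ii), let $T=I\otimes S_\alpha+R_\beta^T\otimes I$ and $y={\rm vec}\,Y$, so that $Ty={\rm vec}\,E$. Then $T$ is an irreducible $M$-matrix with $\tau(T)=a_\alpha+b_\beta$ and with diagonal entries at most $2$. By (i), its nonzero off-diagonal entries have modulus $\gtrsim1$. Let $z>0$ satisfy $T^Tz=\tau(T)z$. By \eqref{harnack}, the entries of $y$ are comparable with each other, and so are those of $z$. The claim now follows from $\tau(T)z^Ty=z^T{\rm vec}\,E$.
\end{proof}

The estimate for $\Phi$ will be expressed through words in the two letters $\up$ and $\dn$. For such a word $w$, let $|w|$ be its length and let
\[
\ell(w)=\max\{t-s:\ s<t,\ \text{letter $s$ is $\up$ and letter $t$ is $\dn$}\},
\]
with $\ell(w)=0$ if no $\up$ precedes a $\dn$. Suppose that each letter carries a rate in $[0,1]$. Let $w^h$ be the subword formed by the letters of rate at most $h$, and put
\begin{equation}\label{omega}
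\omega(w)=\exp\int_0^1\ell(w^h)\,\frac{dh}{h}\ \in[1,\infty].
\end{equation}
Inserting a letter cannot decrease $\omega$. Also, $\omega(w)=\infty$ if and only if a letter $\up$ of rate $0$ precedes a letter $\dn$ of rate $0$.

The integral is easy to evaluate when $w$ begins with $\up$ and ends with $\dn$. Let $\theta_t$ be the largest of the following three numbers: the rate of letter $t$, the least rate of an $\up$ in a position $\le t$, and the least rate of a $\dn$ in a position $\ge t$. The positions with $\theta_t\le h$ are those of the letters of $w^h$ from its first $\up$ to its last $\dn$. If there are any, their number is $\ell(w^h)+1$. Therefore
\begin{equation}\label{product}
\omega(w)=\prod_{t\ne t_0}\theta_t^{-1},\qquad\text{where }\theta_{t_0}=\min_t\theta_t .
\end{equation}

The next lemma is the combinatorial part of our argument.

\begin{lem}\label{word}
Let $w$ begin with a letter $\up$ of rate $a$ and end with a letter $\dn$ of rate $b$. For every splitting $w=w_1w_2$ into nonempty words,
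\[
\omega(w)\ge\frac{\omega(w_1)\,\omega(w_2)}{\max\{a,b\}} .
\]
Equality holds for some splitting in which $w_1$ is a single letter or ends with $\dn$, and $w_2$ is a single letter or begins with $\up$.
\end{lem}

\begin{proof}
Reversing a word and interchanging the two letters preserves $\ell$, so we may assume $a\ge b$. By \eqref{omega}, it suffices to prove that
\begin{equation}\label{layer}
\ell(w^h)\ge\ell(w_1^h)+\ell(w_2^h)+\begin{cases}0,&h<a,\\ 1,&h\ge a,\end{cases}
\end{equation}
and that one splitting of the required kind gives equality for all $h$. For $h<a$, the inequality holds because $\ell$ is superadditive under concatenation. For $h\ge a$, the first and last letters of $w$ belong to $w^h$. Hence $\ell(w^h)=|w_1^h|+|w_2^h|-1$, while $\ell(w_i^h)\le|w_i^h|-1$ for $i=1,2$.

To find the splitting, let $r$ be the position of the first $\up$ of rate less than $a$, or $r=|w|$ if there is none. Start with $(s,t)=(1,r)$. While $t>s+1$, select a letter of least rate strictly between positions $s$ and $t$. Move $s$ to it if it is $\dn$, and move $t$ to it if it is $\up$. At every stage, $s$ is $1$ or the position of a $\dn$, and $t$ is $|w|$ or the position of an $\up$. We split $w$ between the final positions $s$ and $t=s+1$.

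If $h<a$, then $w_1^h$ contains no $\up$, by the choice of $r$. So $\ell(w_1^h)=0$ and $\ell(w^h)=\ell(w_2^h)$.

If $h\ge a$, consider the first pair $(s,t)$ in the process with no letter of rate $\le h$ strictly between $s$ and $t$. The letters in positions $1$ and $r$ have rate $\le h$, and so have all letters selected before this stage. Hence letter $s$ is the last letter of $w_1^h$ and letter $t$ is the first letter of $w_2^h$. Each of these two words is thus a single letter, or begins with $\up$ and ends with $\dn$. So $\ell(w_i^h)=|w_i^h|-1$ for $i=1,2$, and equality holds in \eqref{layer}.
\end{proof}

A \emph{chain} from $\alpha$ to $\beta$ is a sequence $\pi=(\alpha_1,\ldots,\alpha_k)$ of distinct classes with $\alpha_1=\alpha$, $\alpha_k=\beta$ and
\[
\nu(\pi):=\prod_{t=1}^{k-1}\|K_{\alpha_t\alpha_{t+1}}\|>0 .
\]

\begin{defn}
Let $\alpha\prec\beta$, where $\alpha$ has an up index and $\beta$ has a down index. The word $w(\pi)$ of a chain $\pi$ from $\alpha$ to $\beta$ is formed as follows. It begins with $\up$ of rate $a_\alpha$. Each intermediate class $\gamma$, in turn, contributes $\dn$ of rate $b_\gamma$ if it has a down index, and then $\up$ of rate $a_\gamma$ if it has an up index. The word ends with $\dn$ of rate $b_\beta$. We put
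\[
F_{\alpha\beta}=\max_\pi\ \nu(\pi)\,\omega(w(\pi)),
\]
where $\pi$ runs over the chains from $\alpha$ to $\beta$. We also put $F_{\alpha\alpha}=1$ for every class $\alpha$, and $F_{\alpha\beta}=0$ if $\alpha$ has no access to $\beta$.
\end{defn}

\begin{thm}\label{main}
Let $K$ in \eqref{K} be an $M$-matrix, scaled so that $\|K\|\le1$, and let $\delta$ satisfy \eqref{delta}. The following are equivalent.
\begin{enumerate}
\item[\rm (i)] The equation \eqref{NARE} has a nonnegative solution.
\item[\rm (ii)] All the numbers $F_{\alpha\beta}$ are finite.
\item[\rm (iii)] There are no classes $\alpha\prec\beta$ with $\alpha$ rising or critical and $\beta$ falling or critical.
\end{enumerate}
When they hold, \eqref{NARE} has a minimal nonnegative solution $\Phi=[\phi_{ij}]$, and
\begin{equation}\label{estimate}
c^{-1}F_{\alpha\beta}\le\phi_{ij}\le c\,F_{\alpha\beta}
\end{equation}
for every up index $i\in\alpha$ and every down index $j\in\beta$, where $c\ge1$ depends only on $m+n$ and $\delta$.
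\end{thm}

\begin{proof}
If an $\up$ precedes a $\dn$ in $w(\pi)$, the two letters come from different classes. Hence (ii) fails exactly when $a_\alpha=b_\beta=0$ for some $\alpha\prec\beta$. So (ii) and (iii) are equivalent.

\emph{Step 1: the block equations.} Call $X\ge0$ \emph{adapted} if $X_{\alpha\beta}=0$ whenever $\alpha$ has no access to $\beta$, and $X_{\alpha\alpha}=\Phi_\alpha$ for every mixed $\alpha$. The equation \eqref{NARE} can be written as
\[
LKM=0,\qquad L=\begin{bmatrix}X&I_m\end{bmatrix},\quad M=\begin{bmatrix}I_n\\X\end{bmatrix}.
\]
For adapted $X$, the block $(LKM)_{\alpha\beta}=\sum_{\gamma,\gamma'}L_{\alpha\gamma}K_{\gamma\gamma'}M_{\gamma'\beta}$ is zero unless $\alpha\prec\beta$. For $\alpha\prec\beta$, the terms with $\gamma=\gamma'=\alpha$ and $\gamma=\gamma'=\beta$ are $S_\alpha X_{\alpha\beta}$ and $X_{\alpha\beta}R_\beta$. So this block vanishes if and only if
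\begin{equation}\label{sylv}
S_\alpha X_{\alpha\beta}+X_{\alpha\beta}R_\beta=E_{\alpha\beta},
\end{equation}
where
\begin{equation}\label{E}
E_{\alpha\beta}=\sum_{\substack{\gamma\ {\rm mixed}\\ \alpha\prec\gamma\prec\beta}}X_{\alpha\gamma}C_\gamma X_{\gamma\beta}+\sum_{\gamma\ne\gamma'}L_{\alpha\gamma}(-K_{\gamma\gamma'})M_{\gamma'\beta}.
\end{equation}
All terms in \eqref{E} are nonnegative. Define the height of the pair $(\alpha,\beta)$ as the length of a longest chain from $\alpha$ to $\beta$. Then $E_{\alpha\beta}$ depends only on blocks of $X$ of smaller height.

If (iii) holds, then $a_\alpha+b_\beta>0$ in \eqref{sylv}. So $I\otimes S_\alpha+R_\beta^T\otimes I$ is a nonsingular $M$-matrix and has a nonnegative inverse. Solving the equations \eqref{sylv} in order of increasing height gives a nonnegative solution. Thus (iii) implies (i).

\emph{Step 2: the minimal solution is adapted.} Assume (i) from now on. As in \cite{guo01,guo13}, we use a monotone iteration:
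\[
X_0=0,\qquad 2X_{k+1}=X_kCX_k+X_k(I-D)+(I-A)X_k+B .
\]
Its coefficients are nonnegative, so the $X_k$ increase and stay below every nonnegative solution. Their limit is the minimal nonnegative solution $\Phi$. By induction, $(X_k)_{ij}=0$ unless $i$ has access to $j$. It follows that, for mixed $\alpha$, the blocks $(X_k)_{\alpha\alpha}$ are the iterates of the same scheme for $K_\alpha$, and they converge to $\Phi_\alpha$. Hence $\Phi$ is adapted, and \eqref{sylv} holds for $X=\Phi$.

The estimate \eqref{estimate} is now clear if $\alpha$ has no access to $\beta$, and for $\alpha=\beta$ it is Lemma \ref{blocks} (i). For $\alpha\prec\beta$ we prove, by induction on the height, that $F_{\alpha\beta}$ is finite and $\phi_{ij}\asymp F_{\alpha\beta}$. The induction has at most $m+n$ stages, so the constants depend only on $m+n$ and $\delta$. Put $\theta=\max\{a_\alpha,b_\beta\}$. By Lemma \ref{blocks} (ii),
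\begin{equation}\label{step}
\theta\,\phi_{ij}\asymp\|E_{\alpha\beta}\| .
\end{equation}
We give the one-class chains $(\alpha)$ and $(\beta)$ the one-letter words $\up$ and $\dn$, with rates $a_\alpha$ and $b_\beta$. For them $\nu=\omega=1$, in agreement with $F_{\alpha\alpha}=F_{\beta\beta}=1$.

\emph{Step 3: the lower bound.} Let $\pi$ be a chain from $\alpha$ to $\beta$, and let $w(\pi)=w_1w_2$ be the splitting with equality provided by Lemma \ref{word}.

Suppose first that the cut separates the two letters of a mixed intermediate class $\gamma$. Then $w_1$ and $w_2$ are the words of the parts of $\pi$ from $\alpha$ to $\gamma$ and from $\gamma$ to $\beta$. The matrix $C_\gamma$ has an entry $\ge\delta$. So the first sum in \eqref{E} and the induction hypothesis give
\[
\|E_{\alpha\beta}\|\gtrsim F_{\alpha\gamma}F_{\gamma\beta}\ge\nu(\pi)\,\omega(w_1)\,\omega(w_2).
\]

Otherwise the cut falls between consecutive classes $\gamma,\gamma'$ of $\pi$. By the form of the splitting, $\gamma$ is $\alpha$ or has only down indices, and $\gamma'$ is $\beta$ or has only up indices. So $w_1$ and $w_2$ are the words of the parts of $\pi$ from $\alpha$ to $\gamma$ and from $\gamma'$ to $\beta$. The matrix $L_{\alpha\gamma}$ is $[\Phi_\alpha\ I]$ or $I$ if $\gamma=\alpha$, and is $\Phi_{\alpha\gamma}$ otherwise. In each case every one of its columns has an entry $\gtrsim F_{\alpha\gamma}$. Likewise, every row of $M_{\gamma'\beta}$ has an entry $\gtrsim F_{\gamma'\beta}$. The second sum in \eqref{E} gives
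\[
\|E_{\alpha\beta}\|\gtrsim F_{\alpha\gamma}\|K_{\gamma\gamma'}\|F_{\gamma'\beta}\ge\nu(\pi)\,\omega(w_1)\,\omega(w_2).
\]

In both cases $E_{\alpha\beta}\ne0$, so $\theta>0$ by \eqref{step}. Dividing by $\theta$ and using the equality in Lemma \ref{word}, we obtain $\phi_{ij}\gtrsim\nu(\pi)\omega(w(\pi))$. Thus $F_{\alpha\beta}$ is finite and $\phi_{ij}\gtrsim F_{\alpha\beta}$.

\emph{Step 4: the upper bound.} A term of the first sum in \eqref{E} has norm $\lesssim F_{\alpha\gamma}F_{\gamma\beta}$. In a nonzero term of the second sum, $\gamma$ is $\alpha$ or has a down index, and $\gamma'$ is $\beta$ or has an up index. Its norm is $\lesssim F_{\alpha\gamma}\|K_{\gamma\gamma'}\|F_{\gamma'\beta}$. In either case, take chains $\pi_1,\pi_2$ that attain the two factors $F$, and join them to a chain $\pi$ from $\alpha$ to $\beta$. The word $w(\pi)$ arises from $w(\pi_1)w(\pi_2)$ by inserting at most two letters. By Lemma \ref{word}, the norm of the term is
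\[
\lesssim\nu(\pi)\,\omega(w(\pi_1))\,\omega(w(\pi_2))\le\theta\,\nu(\pi)\,\omega(w(\pi))\le\theta F_{\alpha\beta}.
\]
There are at most $(m+n)^2$ terms, so \eqref{step} gives $\phi_{ij}\lesssim F_{\alpha\beta}$. This completes the induction, and shows that (i) implies (ii) and \eqref{estimate}.
\end{proof}

The constant in \eqref{estimate} has to depend on $\delta$: for $m=n=1$, $A=D=1$ and $B=C=\delta$, we have $F_{\alpha\alpha}=1$ and $\Phi\le\delta$. The proof also shows that $\Phi$ can be found by solving one irreducible Riccati equation for each mixed class and then the nonsingular Sylvester equations \eqref{sylv}. A related back-substitution for reducible quadratic vector equations is given in \cite[Section 4]{bmp11}.

\section{Properties of the minimal nonnegative solution}

To compare Theorem \ref{main} with \cite{guo13}, we need a known description of regularity; see, for example, \cite[Section 2.2]{bimm26}. We include the short proof.

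\begin{lem}\label{reg}
An $M$-matrix $T$ is regular if and only if none of its singular classes has access to another class.
\end{lem}

\begin{proof}
Let $Tv\ge0$ with $v>0$, and let $u^TT_\alpha=0$ with $u>0$. Multiplying $T_\alpha v_\alpha\ge-\sum_{\beta\ne\alpha}T_{\alpha\beta}v_\beta$ by $u^T$ shows that $T_{\alpha\beta}=0$ for $\beta\ne\alpha$. For the converse, let $v_\alpha$ be a positive null vector of $T_\alpha$ for each singular class. For the other classes, solve $T_\alpha v_\alpha=e-\sum_{\beta\ne\alpha}T_{\alpha\beta}v_\beta$ by back-substitution, where $e$ is the vector of ones.
\end{proof}

\begin{prop}\label{closed}
Let $K$ be an $M$-matrix for which $\Phi$ exists. Then $R=D-C\Phi$ and $S=A-\Phi C$ are $M$-matrices. Moreover, $R$ is regular if and only if no falling or critical class of $K$ has access to a down index outside that class.
\end{prop}

\begin{proof}
Since $\Phi$ is adapted, $r_{jj'}\ne0$ implies that $j$ has access to $j'$ in the graph of $K$, and $R_{\alpha\alpha}=R_\alpha$. So the irreducible diagonal blocks of the $Z$-matrix $R$ are the $M$-matrices $R_\alpha$. Similarly, those of $S$ are the $S_\alpha$. This proves the first statement. The singular blocks $R_\alpha$ belong to the falling and the critical classes.

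Suppose that a path leads from a down index in $\alpha$ to a down index outside $\alpha$. Let $j'$ be the first down index on it outside $\alpha$, and let $j\in\alpha$ be the preceding down index. Either $k_{jj'}<0$, or $k_{ji}<0$ for an up index $i$ with access to $j'$, and then $\phi_{ij'}>0$ by \eqref{estimate}. In both cases $r_{jj'}<0$. Hence $R_{\alpha\beta}\ne0$ for some $\beta\ne\alpha$ if and only if $\alpha$ has access to a down index outside $\alpha$. Now apply Lemma \ref{reg} to $R$.
\end{proof}

If $K$ is regular, Lemma \ref{reg} shows that the conditions in Theorem \ref{main} (iii) and Proposition \ref{closed} both hold. This is \cite[Theorem 2]{guo13}. By Rothblum's index theorem \cite{roth75,schn86}, the largest number of singular classes in a chain is the order of the largest Jordan block of $K$ for the eigenvalue $0$. So $\Phi$ also exists whenever that eigenvalue is semisimple, although this is not necessary.

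We turn to the minimal nonnegative solution $\Phi(\epsilon)$ for the nonsingular $M$-matrix $K+\epsilon I$, $\epsilon>0$. This matrix has the same classes and chains as $K$. For a chain $\pi$, form two words by replacing each class, according to its type in $K$, as follows:
\[
\begin{array}{c|cccc}
&\text{rising}&\text{falling}&\text{critical}&\text{nonsingular}\\ \hline
w'(\pi)&\up&\dn&\dn\up&\text{omitted}\\
w''(\pi)&\up&\dn&\text{omitted}&\text{omitted}
\end{array}
\]
When $\alpha$ has access to $\beta$, put
\[
d_{\alpha\beta}=\max_\pi\frac{\ell(w'(\pi))+\ell(w''(\pi))}{2},
\]
where $\pi$ runs over the chains from $\alpha$ to $\beta$.

\begin{thm}\label{growth}
Let $K$ be any $M$-matrix, let $i\in\alpha$ be an up index and let $j\in\beta$ be a down index. If $\alpha$ has no access to $\beta$, then $\phi_{ij}(\epsilon)=0$ for all $\epsilon>0$. Otherwise
\[
\lim_{\epsilon\to0^+}\epsilon^{d_{\alpha\beta}}\phi_{ij}(\epsilon)
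\]
exists and is finite and positive.
\end{thm}

\begin{proof}
After scaling, we may assume $\|K+\epsilon I\|\le1$ for small $\epsilon$. In this proof the constants in $\asymp$ may depend on $K$, but not on $\epsilon$. We claim that the rates of a class $\gamma$ of $K+\epsilon I$, where defined, have the following orders:
\[
\begin{array}{c|cccc}
&\text{rising}&\text{falling}&\text{critical}&\text{nonsingular}\\ \hline
a_\gamma(\epsilon)&\epsilon&1&\sqrt\epsilon&1\\
b_\gamma(\epsilon)&1&\epsilon&\sqrt\epsilon&1
\end{array}
\]
If $\gamma$ is not mixed, its only rate is $\tau(K_\gamma)+\epsilon$ and the claim is clear.

Let $\gamma$ be mixed, and let $H(\epsilon)={\rm diag}(I,-I)(K_\gamma+\epsilon I)$. By Proposition \ref{known} (ii), $b_\gamma(\epsilon)$ and $-a_\gamma(\epsilon)$ occupy fixed consecutive places in the ordered list of eigenvalues of $H(\epsilon)$. So they are continuous at $\epsilon=0$, which gives all the entries $1$ in the table. The other eigenvalues stay away from $0$, because $\tau(R_\gamma)$ and $\tau(S_\gamma)$ are simple eigenvalues of $R_\gamma$ and $S_\gamma$. For singular $\gamma$, therefore,
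\[
a_\gamma(\epsilon)b_\gamma(\epsilon)\asymp|\det H(\epsilon)|=\det(K_\gamma+\epsilon I)\asymp\epsilon .
\]
This settles the rising and falling cases. In the critical case, $b_\gamma(\epsilon)-a_\gamma(\epsilon)$ is the sum of the two eigenvalues of $H(\epsilon)$ near $0$. This sum is analytic in $\epsilon$ and vanishes at $0$, so it is $O(\epsilon)$. With the estimate for the product, this gives $a_\gamma(\epsilon)\asymp b_\gamma(\epsilon)\asymp\sqrt\epsilon$.

Let $\alpha\prec\beta$. By \eqref{product}, replacing the rates by the values in the table changes $\omega(w(\pi))$ by a bounded factor. After this replacement, $\ell(w(\pi)^h)$ equals $0$ for $h<\epsilon$, equals $\ell(w''(\pi))$ for $\epsilon\le h<\sqrt\epsilon$, and equals $\ell(w'(\pi))$ for $\sqrt\epsilon\le h<1$. Here we use that an initial $\dn$ or a final $\up$ does not affect $\ell$. By \eqref{omega},
\[
\omega(w(\pi))\asymp\epsilon^{-(\ell(w'(\pi))+\ell(w''(\pi)))/2}.
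\]
Neither $\delta$ nor $\nu(\pi)$ depends on $\epsilon$. So Theorem \ref{main} gives $\phi_{ij}(\epsilon)\asymp\epsilon^{-d_{\alpha\beta}}$. It gives the same for $\alpha=\beta$, where $d_{\alpha\alpha}=0$, and it gives the zero entries.

Finally, being the minimal nonnegative solution is a first-order property over the reals, and $2d_{\alpha\beta}$ is an integer. So $\epsilon^{d_{\alpha\beta}}\phi_{ij}(\epsilon)$ is a semialgebraic function of $\epsilon$. It is therefore monotone for small $\epsilon>0$, and the limit exists.
\end{proof}

\section{The other nonnegative solutions}

In this section we assume, unless stated otherwise, that $K$ is an $M$-matrix for which $\Phi$ exists. We keep the notation $S=A-\Phi C$ and $R=D-C\Phi$. Substitution shows that the nonnegative solutions of \eqref{NARE} are the matrices $\Phi+Z$ with
\begin{equation}\label{Z}
SZ+ZR=ZCZ,\qquad Z\ge0 .
\end{equation}

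We use the following consequence of the Frobenius--Victory theorem \cite{vict85}, \cite[Section 3]{schn86}. A $Z$-matrix has linearly independent nonnegative eigenvectors $x_1,\ldots,x_p$ such that every nonnegative eigenvector is a nonnegative combination of those $x_i$ that share its eigenvalue. Moreover, each $x_i$ is positive in some position where all the other $x_{i'}$ with the same eigenvalue are zero.

Let $P=[x_1\ \cdots\ x_p]$ and $Q=[y_1\ \cdots\ y_q]$ contain these vectors for $S$ and $R^T$, respectively. Then
\[
SP=P\Lambda_1,\qquad Q^TR=\Lambda_2Q^T,\qquad \Lambda_1={\rm diag}(\lambda_i),\quad\Lambda_2={\rm diag}(\mu_j),
\]
and $\lambda_i,\mu_j\ge0$ by Proposition \ref{closed}. We put $G=[g_{ji}]=Q^TCP\ge0$.

\begin{lem}\label{reduce}
The solutions of \eqref{Z} are the matrices $Z=PWQ^T$ with
\begin{equation}\label{W}
\Lambda_1W+W\Lambda_2=WGW,\qquad W\ge0 .
\end{equation}
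\end{lem}

\begin{proof}
Clearly \eqref{W} implies \eqref{Z}. For the converse we borrow the extreme ray argument from Choquet's proof of Bernstein's theorem \cite{phel01}. Let $Z$ satisfy \eqref{Z}, and take $c>0$ with $cI-S\ge0$ and $cI-R\ge0$. The set
\[
{\mathcal C}=\{z:\ (cI-S)^k(cI+S)^lz\ge0\ \text{ for all }k,l\ge0\}
\]
is a closed convex cone in the nonnegative orthant, so it is generated by its extreme rays. Both $cI-S$ and $cI+S$ map $\mathcal C$ into itself, and $2cz=(cI-S)z+(cI+S)z$. Hence a vector that spans an extreme ray is a nonnegative eigenvector of $S$.

By \eqref{Z}, $(cI+S)^lZ=Z(cI-R+CZ)^l\ge0$, so the columns of $Z$ lie in $\mathcal C$. Thus $Z=PY_1$ with $Y_1\ge0$. Transposing gives $Z=Y_2Q^T$ with $Y_2\ge0$. Since $P$ and $Q$ have full column rank, $Z=PWQ^T$ for a real matrix $W$ with $WQ^T=Y_1$ and $PW=Y_2$. Now \eqref{Z} becomes
\[
\Lambda_1W+W\Lambda_2=WGW=Y_1CY_2\ge0 .
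\]
So $w_{ij}\ge0$ whenever $\lambda_i+\mu_j>0$. Let $W_0$ be obtained from $W$ by setting these entries to zero. Then
\[
PW_0Q^T=\lim_{t\to\infty}e^{-tS}Ze^{-tR}\ge0 .
\]
By the last property of the vectors $x_i$ and $y_j$ stated above, each $w_{ij}$ with $\lambda_i=\mu_j=0$ is a positive multiple of an entry of $PW_0Q^T$. Hence $W\ge0$.
\end{proof}

For $S=R=I/2$ and $C=I$, the equation \eqref{Z} is $Z^2=Z$. In that case the next theorem amounts to Flor's description of nonnegative idempotent matrices \cite{flor69}.

\begin{thm}\label{all}
Let $K$ be an $M$-matrix for which $\Phi$ exists. The nonnegative solutions of \eqref{NARE} are exactly the matrices
\begin{equation}\label{form}
X=\Phi+U(I_r+N)V^T+Z_0,
\end{equation}
where $r\ge0$ and the nonnegative matrices $U=[u_1\ \cdots\ u_r]$, $V=[v_1\ \cdots\ v_r]$, $N=[n_{st}]$ and $Z_0$ satisfy the following conditions.
\begin{enumerate}
\item[\rm (i)] $Su_s=\sigma_su_s$ and $v_s^TR=\rho_sv_s^T$, where $\sigma_s,\rho_s\ge0$ and $\sigma_s+\rho_s>0$. Also $SZ_0=0$ and $Z_0R=0$.
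\item[\rm (ii)] $n_{st}=0$ unless $\rho_s=\sigma_t=0$.
\item[\rm (iii)] $V^TCU={\rm diag}(\sigma_s+\rho_s)$, $V^TCZ_0=0$, $Z_0CU=0$ and $Z_0CZ_0=0$.
\end{enumerate}
In particular, if $R$ or $S$ is nonsingular, then $N=0$ and $Z_0=0$.
\end{thm}

\begin{proof}
Let $\Sigma_1={\rm diag}(\sigma_s)$ and $\Sigma_2={\rm diag}(\rho_s)$. Condition (ii) says that $\Sigma_2N=N\Sigma_1=0$. It implies
\[
(I+N)(\Sigma_1+\Sigma_2)(I+N)=\Sigma_1(I+N)+(I+N)\Sigma_2 .
\]
Under (i) and (ii), the matrix $Z=U(I+N)V^T+Z_0$ therefore satisfies
\begin{equation}\label{resid}
\begin{split}
ZCZ-SZ-ZR={}&U(I+N)(V^TCU-\Sigma_1-\Sigma_2)(I+N)V^T+Z_0CZ_0\\
&+U(I+N)V^TCZ_0+Z_0CU(I+N)V^T .
\end{split}
\end{equation}
So (i)--(iii) imply that \eqref{form} is a solution.

For the converse, let $W$ satisfy \eqref{W}. We shall write $W=U(I+N)V^T+Z_0$ so that (i)--(iii) hold with $\Lambda_1,\Lambda_2,G$ in place of $S,R,C$. By Lemma \ref{reduce} this suffices, since $PU$, $QV$, $N$ and $PZ_0Q^T$ then have the stated properties.

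\emph{Step 1: blocks of rank one.} Form a directed bipartite graph on the row indices $i$ and the column indices $j$ of $W$, with $i\to j$ if $w_{ij}>0$ and $j\to i$ if $g_{ji}>0$. By \eqref{W}, a path of length three from $i$ to $j$ forces $w_{ij}>0$. By induction, so does any path from $i$ to $j$.

Let $I_s\cup J_s$, $s=1,\ldots,r$, be the strongly connected components with more than one vertex, where $I_s$ consists of row indices and $J_s$ of column indices. Let $W_s$ and $G_s$ be the submatrices of $W$ on $I_s\times J_s$ and of $G$ on $J_s\times I_s$. Then $W_s>0$, and $G_s$ has no zero row or column. So $W_sG_s$ and $G_sW_s$ are positive. A path between two vertices of a component stays in it, and hence
\[
(\lambda_i+\mu_j)w_{ij}=(W_sG_sW_s)_{ij},\qquad i\in I_s,\ j\in J_s .
\]
Thus column $j$ of $W_s$ is a positive eigenvector of $W_sG_s-{\rm diag}(\lambda_i)_{i\in I_s}$ with eigenvalue $\mu_j$. By the Perron--Frobenius theorem, $W_s$ has rank one and the $\mu_j$, $j\in J_s$, have a common value $\rho_s$. In the same way the $\lambda_i$, $i\in I_s$, have a common value $\sigma_s$. So $W_sG_sW_s=\kappa_sW_s$ with $\kappa_s=\sigma_s+\rho_s>0$, and $\kappa_s$ is the nonzero eigenvalue of the rank-one matrices $W_sG_s$ and $G_sW_s$.

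Let $f_s$ be a positive left eigenvector of $W_sG_s$, and $h_s$ a positive right eigenvector of $G_sW_s$. Extend them by zeros to vectors in ${\mathbb R}^p$ and ${\mathbb R}^q$, and normalize so that $f_s^TWh_s=1$. Let $\bar G_s$ be $G_s$ extended by zeros. Then
\begin{equation}\label{fh}
f_s^TW\bar G_s=\kappa_sf_s^T,\qquad \bar G_sWh_s=\kappa_sh_s,\qquad G\ge\sum_s\bar G_s .
\end{equation}

\emph{Step 2: the matrices $N$, $U$ and $V$.} Define $N\ge0$ by $(I+N)_{st}=f_s^TWh_t$, so that $n_{ss}=0$. For $s\ne t$, \eqref{W} and \eqref{fh} give
\[
(\sigma_s+\rho_t)n_{st}=f_s^TWGWh_t\ge f_s^TW(\bar G_s+\bar G_t)Wh_t=(\kappa_s+\kappa_t)n_{st}.
\]
So $(\rho_s+\sigma_t)n_{st}\le0$, which is (ii).

Let $\Pi_\lambda$ and $\Pi'_\mu$ be the coordinate projections onto $\{i:\lambda_i=\lambda\}$ and $\{j:\mu_j=\mu\}$. Put
\[
u_s=\Pi_{\sigma_s}Wh_s,\qquad v_s^T=f_s^TW\Pi'_{\rho_s}.
\]
Then $\Lambda_1u_s=\sigma_su_s$ and $v_s^T\Lambda_2=\rho_sv_s^T$, and
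\begin{equation}\label{diag}
v_s^TGu_s\ge f_s^TW\bar G_sWh_s=\kappa_s .
\end{equation}
We also have $(\Lambda_1+\rho_tI)Wh_t=WGWh_t\ge\kappa_tWh_t$. Hence $\Pi_0Wh_t=0$ if $\sigma_t>0$. Similarly, $f_s^TW\Pi'_0=0$ if $\rho_s>0$.

\emph{Step 3: the expansion of $W$.} The irreducible diagonal blocks of $WG-\Lambda_1$ are the matrices $W_sG_s-\sigma_sI$ and the $1\times1$ blocks $-\lambda_i$ for $i$ outside all the $I_s$. The matrix $W_sG_s-\sigma_sI$ has the simple eigenvalue $\rho_s$, and its other eigenvalues equal $-\sigma_s\le0$. So the algebraic multiplicity of a number $\mu>0$ as an eigenvalue of $WG-\Lambda_1$ is the number of $t$ with $\rho_t=\mu$.

By \eqref{W}, the vectors $Wh_t$ with $\rho_t=\mu$ lie in the kernel of $WG-\Lambda_1-\mu I$. By (ii), they are biorthogonal to the vectors $f_s$ with $\rho_s=\mu$. So they form a basis of this kernel, and the $f_s$ give the coordinates. The columns of $W\Pi'_\mu$ lie in the same kernel. This proves the first of the identities
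\begin{equation}\label{expand}
W\Pi'_\mu=\sum_{t:\,\rho_t=\mu}Wh_t\,v_t^T\quad(\mu>0),\qquad
\Pi_\lambda W=\sum_{s:\,\sigma_s=\lambda}u_s\,f_s^TW\quad(\lambda>0).
\end{equation}
The second follows in the same way from the left eigenvectors of $GW-\Lambda_2$.

Multiply the second identity by $h_t$ and sum over $\lambda>0$. This gives
\[
(I-\Pi_0)Wh_t=\sum_{s:\,\sigma_s>0}(I+N)_{st}u_s .
\]
If $\sigma_s=0$, then $\rho_s>0$ and row $s$ of $N$ is zero. So $\sum_{s:\,\sigma_s=0}(I+N)_{st}u_s$ is $u_t$ if $\sigma_t=0$, and is $0$ otherwise. By Step 2 it equals $\Pi_0Wh_t$. Hence $Wh_t$ is column $t$ of $U(I+N)$. Similarly, $f_s^TW$ is row $s$ of $(I+N)V^T$.

Now \eqref{expand} shows that $Z_0=W-U(I+N)V^T$ satisfies $Z_0\Pi'_\mu=0$ for $\mu>0$ and $\Pi_\lambda Z_0=0$ for $\lambda>0$. So (i) holds. Moreover, $(I+N)_{st}=0$ when $\sigma_s=\rho_t=0$, since then $s\ne t$ and row $s$ of $N$ is zero. Therefore $Z_0=\Pi_0Z_0\Pi'_0=\Pi_0W\Pi'_0\ge0$.

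\emph{Step 4: orthogonality.} Use \eqref{resid} with $W,\Lambda_1,\Lambda_2,G$ in place of $Z,S,R,C$. Its left side is zero. By \eqref{diag}, $V^TGU-\Sigma_1-\Sigma_2\ge0$. So the four terms on the right are nonnegative, and each of them vanishes. Since $I+N\ge I$ and the nonnegative matrices $U$ and $V$ have no zero column, (iii) follows.
\end{proof}

\begin{cor}\label{unique}
Let $K$ be an $M$-matrix for which $\Phi$ exists. Then $\Phi$ is the only nonnegative solution of \eqref{NARE} if and only if the pairs $(i,j)$ with $g_{ji}>0$ are exactly those with $\lambda_i=\mu_j=0$.
\end{cor}

\begin{proof}
If $g_{ji}$ and $\lambda_i+\mu_j$ are both positive or both zero, choose $t>0$ with $tg_{ji}=\lambda_i+\mu_j$. Then $\Phi+tx_iy_j^T$ is another solution. Conversely, assume the stated condition. Then $r=0$ in \eqref{form}, since $v_s^TCu_s>0$ would require a pair with $g_{ji}>0$ and $\lambda_i+\mu_j=\sigma_s+\rho_s>0$. So every solution of \eqref{W} is supported on the pairs with $\lambda_i=\mu_j=0$, and $WGW=0$. For these pairs $g_{ji}w_{ij}^2=0$, and hence $W=0$.
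\end{proof}

To count solutions, we need a fact about graphs. An induced matching is a set of disjoint edges, possibly empty, no two of which are joined by an edge. Maximal induced matchings in triangle-free graphs are counted in \cite{bhhsv}. Here we have to count all induced matchings, and we do so by the usual method of branching at a vertex.

\begin{lem}\label{match}
A bipartite graph $\Gamma$ with $k$ vertices has at most $5^{k/4}$ induced matchings.
\end{lem}

\begin{proof}
Let $f(\Gamma)$ be their number, and let $z=5^{-1/4}<0.669$. We show by induction on $k$ that $z^kf(\Gamma)\le1$, and that $z^kf(\Gamma)\le0.97$ if $\Gamma$ has a vertex of degree one. Since $f$ is multiplicative over components, we may assume that $\Gamma$ is connected. The cases $k\le2$ are immediate, so let $k\ge3$. For any vertex $v$,
\begin{equation}\label{branch}
f(\Gamma)=f(\Gamma-v)+\sum_{u\text{ adjacent to }v}f(\Gamma_{uv}),
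\end{equation}
where $\Gamma_{uv}$ is obtained by deleting the $\deg u+\deg v$ vertices adjacent to $u$ or to $v$.

If some $v$ has degree one, \eqref{branch} gives $z^kf(\Gamma)\le z+z^3<0.97$. If the least degree is $d\ge3$, a vertex of that degree gives $z^kf(\Gamma)\le z+dz^{2d}\le z+3z^6<1$.

Suppose that the least degree is two and that $\Gamma$ is not a cycle. Choose $v$ of degree two with a neighbour of degree at least three. If its other neighbour also has degree at least three, then $z^kf(\Gamma)\le z+2z^5<1$. If not, $\Gamma-v$ has a vertex of degree one, and $z^kf(\Gamma)\le0.97z+z^4+z^5<1$.

It remains to consider even cycles. The $4$-cycle has $5$ induced matchings. Let $p_l$ be the value of $f$ for the path with $l$ vertices. Then $p_2=2$, $p_3=3$, $p_4=4$ and $p_l=p_{l-1}+p_{l-3}$, so $z^lp_l\le0.9$ for all $l\ge2$. For a cycle with $k\ge6$, \eqref{branch} gives $z^kf(\Gamma)=z^k(p_{k-1}+2p_{k-4})\le0.9(z+2z^4)<1$.
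\end{proof}

\begin{thm}\label{count}
For every $M$-matrix $K$, the set of nonnegative solutions of \eqref{NARE} has at most $5^{(m+n)/4}$ connected components. In particular, if it is finite, it has at most $5^{(m+n)/4}$ elements. Whenever $m=n$ is even, there is a nonsingular $M$-matrix $K$ with exactly this number of nonnegative solutions.
\end{thm}

\begin{proof}
We may assume that $\Phi$ exists. Let $\Gamma$ be the bipartite graph on $p+q\le m+n$ vertices in which $i$ and $j$ are adjacent when $g_{ji}>0$. We deform a solution \eqref{form} while keeping (i)--(iii) of Theorem \ref{all}. First we scale $N$ and $Z_0$ down to zero.

Next, write $u_s$ as a nonnegative combination of the $x_i$ with $\lambda_i=\sigma_s$, and $v_s$ as a nonnegative combination of the $y_j$ with $\mu_j=\rho_s$. Since $v_s^TCu_s>0$, there are vectors $x_{i_s}$ and $y_{j_s}$ with positive coefficients such that $g_{j_si_s}>0$. Decrease all other coefficients to zero, rescaling $u_s$ along the way so that $v_s^TCu_s$ is unchanged. By nonnegativity, the relations $v_s^TCu_t=0$, $s\ne t$, persist. We arrive at the solution
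\[
\Phi+\sum_{s=1}^r\frac{\lambda_{i_s}+\mu_{j_s}}{g_{j_si_s}}\,x_{i_s}y_{j_s}^T ,
\]
where $g_{j_si_t}=0$ for $s\ne t$. So the edges $\{i_s,j_s\}$ form an induced matching of $\Gamma$, and this matching determines the solution reached. Lemma \ref{match} gives the bound.

Now let $m=n=2k$, $B=0$ and $A=D={\rm diag}(1,2,\ldots,2k)$, and let $C$ be block diagonal with $k$ blocks equal to the $2\times2$ matrix of ones. Then $K$ is a nonsingular $M$-matrix, $\Phi=0$, and we can take $P=Q=I$. In \eqref{form} we must have $N=0$ and $Z_0=0$, and the $u_s$ and $v_s$ are multiples of coordinate vectors. So the nonnegative solutions correspond one-to-one to the induced matchings of $\Gamma$. Since $\Gamma$ consists of $k$ disjoint $4$-cycles, there are $5^k$ of them.
\end{proof}

\section{Examples}

Our first example shows the estimate \eqref{estimate} in a case where $\Phi$ is explicit. Let $m=n=2$ and
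\[
A={\rm diag}(a_1,a_2),\quad D={\rm diag}(b_1,b_2),\quad B=I,\quad C=\begin{bmatrix}0&1\\0&0\end{bmatrix},
\]
with $a_i,b_j\in(0,1]$. The classes are single indices. The only chain for the upper right entry of $\Phi$ has the word $\up\dn\up\dn$, with rates $a_1,b_1,a_2,b_2$. This entry and the corresponding number $F_{\alpha\beta}$ are
\[
\frac1{(a_1+b_1)(a_2+b_2)(a_1+b_2)}\quad\text{and}\quad
\frac1{\max\{a_1,b_1\}\max\{a_2,b_2\}\max\{a_1,b_2\}} .
\]

The order of the classes matters. Let $m=n=2$ and
\[
K=\begin{bmatrix}0&-1&0&0\\0&1&-1&0\\0&-1&1&-1\\0&0&0&0\end{bmatrix}.
\]
The classes $\{1\}\prec\{2,3\}\prec\{4\}$ are falling, critical and rising. Neither $K$ nor $K^T$ is regular, and $K$ has a Jordan block of order three for the eigenvalue $0$. Still, Theorem \ref{main} (iii) holds, and
\[
\Phi=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad R=S=\begin{bmatrix}0&-1\\0&0\end{bmatrix}.
\]
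As Proposition \ref{closed} predicts, $R$ is not regular. Here $p=q=1$, $\lambda_1=\mu_1=0$ and $g_{11}>0$, so $\Phi$ is the only nonnegative solution by Corollary \ref{unique}. For $K^T$ the chain is reversed, and there is no nonnegative solution. By Theorem \ref{growth}, the entries of the minimal solution for $K^T+\epsilon I$ have the orders
\[
\begin{bmatrix}\epsilon^{-1/2}&1\\ \epsilon^{-2}&\epsilon^{-1/2}\end{bmatrix}.
\]
For the lower left entry, for instance, $w'=\up\dn\up\dn$ and $w''=\up\dn$.

Next let $m=n=k\ge2$, $A=C=D=I$ and $B=I+J$, where $J$ is the upper triangular nilpotent Jordan block. There are $k$ critical classes, and they form a chain with $\ell(w')=2k-3$ and $\ell(w'')=0$. So the upper right entry of $\Phi(\epsilon)$ has order $\epsilon^{3/2-k}$. This agrees with the formula
\[
\Phi(\epsilon)=(1+\epsilon)I-\big((2\epsilon+\epsilon^2)I-J\big)^{1/2}.
\]

Finally, neither $Z_0$ nor $N$ can be dropped from \eqref{form}. For $K=0$, every nonnegative matrix is a solution, and $r=0$. For $A={\rm diag}(1,0)$, $D={\rm diag}(0,1)$, $B=0$ and $C=I$, the matrices
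\[
\begin{bmatrix}1&t\\0&1\end{bmatrix},\qquad t\ge0,
\]
are solutions, with $U=V=I$ and $n_{12}=t$.

\section{Conclusions}

For an arbitrary $M$-matrix $K$, the existence of the minimal nonnegative solution of \eqref{NARE} is decided by the order in which rising, critical and falling classes occur along chains. The same information gives the exact order of growth of each entry of the solution for $K+\epsilon I$. Together with the rates of the classes and the sizes of the links, the chains determine each entry of $\Phi$ up to a factor that depends only on $m+n$ and $\delta$. All other nonnegative solutions are obtained from $\Phi$ and the nonnegative eigenvectors of $A-\Phi C$ and $(D-C\Phi)^T$. Our estimate is not uniform when an irreducible block is itself nearly reducible, that is, when $\delta\to0$. We leave open whether a similarly explicit formula covers that situation.

\begin{thebibliography}{99}

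\bibitem{bhhsv} M. Basavaraju, P. Heggernes, P. van 't Hof, R. Saei, Y. Villanger, Maximal induced matchings in triangle-free graphs, arXiv:1312.5180.

\bibitem{bepl94} A. Berman, R. J. Plemmons, Nonnegative Matrices in the Mathematical Sciences, SIAM, Philadelphia, 1994.

\bibitem{bim12} D. A. Bini, B. Iannazzo, B. Meini, Numerical Solution of Algebraic Riccati Equations, SIAM, Philadelphia, 2012.

\bibitem{bimm26} D. A. Bini, B. Iannazzo, B. Meini, J. Meng, Component-wise accurate computation of the square root of an M-matrix, arXiv:2605.21679.

\bibitem{bmp11} D. A. Bini, B. Meini, F. Poloni, On the solution of a quadratic vector equation arising in Markovian binary trees, arXiv:1011.1233.

\bibitem{figu06} S. Fital, C.-H. Guo, Convergence of the solution of a nonsymmetric matrix Riccati differential equation to its stable equilibrium solution, J. Math. Anal. Appl. 318 (2006) 648--657.

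\bibitem{flor69} P. Flor, On groups of non-negative matrices, Compositio Math. 21 (1969) 376--382.

\bibitem{guo01} C.-H. Guo, Nonsymmetric algebraic Riccati equations and Wiener--Hopf factorization for $M$-matrices, SIAM J. Matrix Anal. Appl. 23 (2001) 225--242.

\bibitem{guo13} C.-H. Guo, On algebraic Riccati equations associated with $M$-matrices, Linear Algebra Appl. 439 (2013) 2800--2814; arXiv:1212.6461.

\bibitem{guhi07} C.-H. Guo, N. J. Higham, Iterative solution of a nonsymmetric algebraic Riccati equation, SIAM J. Matrix Anal. Appl. 29 (2007) 396--412.

\bibitem{gulu16} C.-H. Guo, D. Lu, On algebraic Riccati equations associated with regular singular $M$-matrices, Linear Algebra Appl. 493 (2016) 108--119.

\bibitem{lugu15} D. Lu, C.-H. Guo, A note on algebraic Riccati equations associated with reducible singular $M$-matrices, arXiv:1503.07226.

\bibitem{phel01} R. R. Phelps, Lectures on Choquet's Theorem, 2nd ed., Springer, Berlin, 2001.

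\bibitem{polo13} F. Poloni, Quadratic vector equations, Linear Algebra Appl. 438 (2013) 1627--1644; arXiv:1004.1500.

\bibitem{roge94} L. C. G. Rogers, Fluid models in queueing theory and Wiener--Hopf factorization of Markov chains, Ann. Appl. Probab. 4 (1994) 390--413.

\bibitem{roth75} U. G. Rothblum, Algebraic eigenspaces of nonnegative matrices, Linear Algebra Appl. 12 (1975) 281--292.

\bibitem{schn86} H. Schneider, The influence of the marked reduced graph of a nonnegative matrix on the Jordan form and on related properties: a survey, Linear Algebra Appl. 84 (1986) 161--189.

\bibitem{vict85} H. D. Victory, Jr., On nonnegative solutions of matrix equations, SIAM J. Algebraic Discrete Methods 6 (1985) 406--412.

\end{thebibliography}

\end{document}
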